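# Optimal Guarantees for Unbounded Emulation of Chaos: From One-Step Accuracy to Long-Run Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned simulator can predict one step of a chaotic system almost perfectly and still have the wrong long-run statistics. We determine how much long-run accuracy can be recovered from one-step accuracy. Take any stationary Markov system in the unit ball of $\mathbb R^d$, a black-box surrogate with mean squared error $\varepsilon^2$, and a denoiser for the invariant measure. We show that noising and denoising each prediction, with rare resets, keeps the joint law of consecutive states within $O((d\varepsilon^2)^{1/5})$ of the truth at all times. No smoothness, hyperbolicity or mixing is assumed. In high dimension, we prove that this rate is optimal in both $d$ and $\varepsilon$ among all methods making subexponentially many surrogate calls, and that occasional large jumps are unavoidable. For exponentially mixing systems with a lower mass bound and a uniformly accurate surrogate, resets can be dropped and the error is $\tilde O(\sqrt\varepsilon)$. We instantiate the general guarantee for learned diffusion models. Our upper bounds rest on the replica kernel that Block et al. introduced for behavior cloning.

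## 1 Introduction

Neural emulators of fluids, weather and climate are trained to predict the next state and are then run on their own output for very many steps. Because the dynamics are chaotic, no one expects such a rollout to follow a particular orbit. It should nevertheless obey the dynamics from step to step and visit each region with the right frequency. Small test error guarantees neither, and accurate one-step models are observed to leave the attractor or settle on the wrong part of it [15, 16].

Park, Yang and Chandramoorthy [15] ask when a learned system is statistically accurate. Pedersen, Zanna and Bruna [16] pose the problem of generating arbitrarily long trajectories at a training cost independent of their length. They show experimentally that a diffusion model of the invariant measure can stabilize a black-box surrogate. Neither work bounds long-run error in terms of the ordinary one-step loss. This leaves the following question.

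> *Can one-step accuracy be converted efficiently into statistical accuracy at all times, and at what rate?*

The difficulty is that invariant measures need not depend continuously on the dynamics. Moreover, test error is an average over the true invariant measure, so it says nothing about a rollout that has drifted away from that measure.

### 1.1 Contributions

**Theorem (informal).** *Given a surrogate with one-step mean squared error $\varepsilon^2$ and access to the invariant measure, the best worst-case error that an efficient black-box method can maintain at all times, in high dimension, is $\Theta(\min\{1,(d\varepsilon^2)^{1/5}\})$.*

The results are as follows.

1. **A guarantee for every stationary Markov system** (Theorem 1). It uses one surrogate call per step and tolerates an inexact denoiser. The dimension $d$ can be replaced by an intrinsic dimension.
2. **A guarantee without resets** (Theorem 2). Given an exact denoiser, exponential mixing, a lower mass bound and sup-norm accuracy yield error $\tilde O(\sqrt\varepsilon)$. No derivatives need to be learned.
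3. **A matching lower bound** (Theorem 3). It covers adaptive methods with unlimited memory and computation that know the invariant measure exactly.
4. **An instantiation with diffusion models** (Theorem 4), in terms of the denoising loss and the step size.

### 1.2 Key Ideas

**Replica resampling.** Block et al. [3] observed that adding noise to a state and then sampling its posterior has three effects. It moves the state little, it preserves the data distribution exactly, and it is continuous in total variation. We apply this *replica kernel* after each step of the dynamics. The true system keeps its invariant measure, and the surrogate's geometric errors become information-theoretic errors, which chaos cannot amplify.

**Forgetting in place of stabilization.** The bounds of [3] require stabilizing controllers and grow with the horizon. An autonomous chaotic system has no controller, and we need a bound that does not grow. We therefore make the chain forget old errors, either by resetting it or by proving that it inherits the mixing of the system.

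**Hidden leaks.** For the lower bound, we concentrate the surrogate's error on rare transitions between two hidden halves of the state space. Removing the resulting bias requires either blurring nearly every transition or jumping frequently.

### 1.3 Related Work

**Statistical accuracy of learned dynamics.** The guarantee of [15] assumes uniform hyperbolicity, $C^1$ accuracy along the learned orbit, and typicality of shadowing orbits. Zhang, Harlim and Li [21] obtain bounds linear in the model error for ergodic Itô diffusions, under stability and regularity assumptions. For chaotic systems, the Wasserstein bound of [5] grows exponentially with the horizon. Other work adds statistical regularizers to training [9, 12, 19]. The long-time bound of [12] assumes that the learned system mixes, and it retains the distance between the two invariant measures as an error term. To our knowledge, Theorem 1 is the first all-time guarantee from one-step errors with no stability assumption on either system. We know of no earlier query lower bound for this problem.

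**Noising and denoising.** Injecting noise during training is common [20], and the noise-then-posterior chain appears in [1]. Combining a black-box surrogate with an unconditional diffusion model is the Thermalizer of [16], whose analysis of the correction concerns a single step. Liu, Zanna and Bruna [11] develop a conditional variant. Our emulator is the architecture of [16] with a fixed noise level and random resets.

**Perturbation and mixing.** Classical perturbation bounds assume that the true chain is ergodic in a quantitative sense [13, 18]. Classical stochastic stability results typically use hyperbolicity [10]. Stabilization by resets is familiar from PageRank [14]. Our proof of Theorem 2 adapts an energy argument of Feng and Iyer [6], with the replica kernel in place of the heat kernel so that singular invariant measures are covered. The lower bound uses the standard fact that a few queries to a large random graph reveal only a forest [7].

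### 1.4 Organization

Section 2 gives the setting and Section 3 the main results. Section 4 treats diffusion models. Section 5 outlines the analysis, and Section 6 discusses what remains open. Complete proofs are in the appendices.

## 2 Setting

**Notation and Preliminaries.** Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $Z,Z',\dots$ are independent standard Gaussian vectors. Markov kernels compose from left to right. We write $N_\sigma(x)=\mathcal N(x,\sigma^2I)$ and $\mu_\sigma=\mu N_\sigma$. We use the chain rule, joint convexity and data processing for KL divergence, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Dynamics and Surrogates.** A *system* is a kernel $Q$ on $\mathbb B$ with a probability measure $\mu$ satisfying $\mu Q=\mu$. This includes every measurable map $f$ preserving $\mu$. Let $X\sim\mu$ and $X'\sim Q(X)$, and let $\Gamma$ be the law of $(X,X')$.

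Fix an input noise level $s\ge0$, which may be zero. Let $Y=X+sZ$, and let $Q_s(y)$ be the law of $X'$ given $Y=y$.

**Definition 2.1.** A kernel $\hat Q$ on $\mathbb R^d$ is an *$\varepsilon$-accurate surrogate* if $\mathbb E\,W_2^2(Q_s(Y),\hat Q(Y))\le\varepsilon^2$.

For a deterministic surrogate $g$, this says that the test error $\mathbb E\|g(Y)-X'\|^2$ is at most $\varepsilon^2$.

**Desideratum.** Measure distance between pairs of states by
$$\mathsf c\big((x,x'),(y,y')\big)=\min\{1,\ \|x-y\|+\|x'-y'\|\}.$$
Let $\mathsf W$ be the associated optimal transport metric, so that $\mathsf W\le\mathrm{TV}$.

**Definition 2.2.** For a random rollout $x_0,x_1,\dots$, define
$$\mathrm{Err}_t=\mathsf W\big(\mathrm{Law}(x_t,x_{t+1}),\Gamma\big),\qquad \mathrm{Jump}_t=\mathbb P\big[\mathsf c\big((x_t,x_{t+1}),\operatorname{supp}\Gamma\big)\ge\tfrac18\big].$$

Small $\mathrm{Err}_t$ requires both the right invariant statistics and the right transitions. By Markov's inequality, $\mathrm{Jump}_t\le8\,\mathrm{Err}_t$.

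**Remark 2.1 (Why pairs?).** Suppose $f$ is $L$-Lipschitz on $\mathbb R^d$, with $L\ge1$. Then $\mathbb E\min\{1,\|x_{t+1}-f(x_t)\|\}\le L\,\mathrm{Err}_t$. Iterating, every window of $n+1$ states has transport error at most $(n+1)L^n\sup_t\mathrm{Err}_t$ in the truncated maximum norm. A polynomial bound on $\mathrm{Err}_t$ therefore controls windows of length proportional to $\log(1/\varepsilon)$.

Longer windows are not determined by the surrogate. Let $\mu$ be uniform on the points $\sum_{i\le n}2b_i3^{-i}$ with $b\in\{0,1\}^n$. Consider
$$f_0(b)=(b_2,\dots,b_n,b_1),\qquad f_1(b)=(b_2,\dots,b_n,1-b_1).$$
Both maps are $9$-Lipschitz and preserve $\mu$, and they differ by $2\cdot3^{-n}$. Yet $f_0^n$ is the identity, while $f_1^n$ moves every point by at least $1/3$. So no method can recover the law of the whole path from one-step accuracy.

**Denoisers.** For $\sigma>s$, let $D(v)$ be the law of $Y$ given $Y+\sqrt{\sigma^2-s^2}\,Z'=v$. Thus $\mu_\sigma D=\mu_s$. When $s=0$, the kernel $N_\sigma D$ is the replica kernel of [3].

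**Definition 2.3.** A kernel $\hat D$ and a distribution $\hat\mu$ form an *$\eta$-accurate denoiser* if
$$\mathbb E_{v\sim\mu_\sigma}\mathrm{KL}\big(D(v)\,\|\,\hat D(v)\big)\le\eta^2,\qquad \mathrm{KL}(\mu_s\,\|\,\hat\mu)\le\eta^2 .$$

Finally, let $k\ge1$ be any number such that
$$\mathbb E\big\|X-\mathbb E[X\mid X+rZ]\big\|^2\le kr^2\quad\text{for all }r>0. \tag{2.1}$$
The choice $k=d$ is always valid. A smaller $k$ acts as an intrinsic dimension.

## 3 One-step accuracy with replica resampling suffices for unbounded emulation

**Definition 3.1 (Replica emulator).** Fix a noise level $\sigma>s$ and a reset rate $\delta\in[0,1]$. Given $x_t$, proceed as follows.

- With probability $\delta$, draw $x_{t+1}\sim\hat\mu$.
- Otherwise, draw $x'\sim\hat Q(x_t)$ and then $x_{t+1}\sim\hat D(x'+\sigma Z)$.

### 3.1 A general guarantee via resets

**Theorem 1.** *Consider any system, any $\varepsilon$-accurate surrogate and any $\eta$-accurate denoiser. If $x_0\sim\hat\mu$ or $x_0\sim\mu_s$, then for every $t\ge0$ the replica emulator satisfies*
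$$\mathrm{Err}_t\le\sqrt{2k}\,\sigma+2s\sqrt d+\delta+\Big(\frac\varepsilon\sigma+\eta\Big)\sqrt{\min\{t+1,\,1/\delta\}}. \tag{3.1}$$
*For arbitrary $x_0$, the bound holds with an additional term $(1-\delta)^t$. If $\delta>0$, the empirical distribution of the pairs $(x_t,x_{t+1})$ converges almost surely, from every initial state, to a law whose distance from $\Gamma$ obeys (3.1) with $t=\infty$.*

Suppose that $k\varepsilon^2\le1$ and $\eta\le1$. Take $\sigma=(k\varepsilon^2)^{1/5}/\sqrt k$ and $\delta=\max\{(k\varepsilon^2)^{1/5},\eta^{2/3}\}$, with $s<\sigma$. Then (3.1) gives
$$\sup_{t\ge0}\mathrm{Err}_t\le4(k\varepsilon^2)^{1/5}+2\eta^{2/3}+2s\sqrt d. \tag{3.2}$$

**Remark 3.1 (Fewer resets).** Let $s=\eta=0$. For a prescribed $\delta$, tuning $\sigma$ gives error at most $\delta+3(k\varepsilon^2/\delta)^{1/4}$. With no resets, it gives error at most $3(k\varepsilon^2T)^{1/4}$ for $t<T$. The rollout is then accurate for order $1/(k\varepsilon^2)$ steps, whereas Lipschitz arguments reach only order $\log(1/\varepsilon)$.

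### 3.2 A guarantee without resets under mixing

**Assumption 3.1.** The system is a measurable map $f$ from $S=\operatorname{supp}\mu$ to itself. There are constants $C_0,c_0,\theta>0$ and $\rho\in(0,1)$ such that the following hold.

- (a) For all $n$ and all Lipschitz $\phi,\psi$ on $S$, we have $|\mathrm{Cov}_\mu(\psi,\phi\circ f^n)|\le C_0\rho^n\|\phi\|_{\rm Lip}\|\psi\|_{\rm Lip}$. Here $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.
- (b) For all $x\in S$ and $r\le1$, we have $\mu(B(x,r))\ge c_0r^\theta$.

Physical measures of mixing $C^2$ Axiom A attractors are examples [4]. The assumption itself requires neither hyperbolicity nor continuity.

**Theorem 2.** *Suppose Assumption 3.1 holds and $\sup_{x\in S}\|g(x)-f(x)\|\le\varepsilon\le1/2$. Run the replica emulator with the exact denoiser, $s=\delta=0$ and $\sigma=\sqrt\varepsilon$. Then for every $x_0\in S$ and all $t\ge C\log^3(1/\varepsilon)$,*
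$$\mathrm{Err}_t\le C\sqrt\varepsilon\,\log^{3/2}(1/\varepsilon),$$
*where $C$ depends only on $C_0,c_0,\theta,\rho$ and $k$.*

### 3.3 Optimality among all black-box methods

A *black-box emulator* is any randomized procedure that knows $\mu$ and $\varepsilon$, queries a deterministic surrogate $g$ adaptively at arbitrary points, and outputs $x_0,x_1,\dots$. Only its number of queries is limited. In particular, it has exact denoisers at all noise levels. In this subsection $s=0$.

**Theorem 3.** *There are universal constants $c,d_0>0$ such that the following holds whenever $d\ge d_0$, $\varepsilon\in[2^{-d/100},1]$ and $\delta\in[2^{-d/100},1/200]$. There is a measure $\mu$ on $\mathbb B$ with this property. For every black-box emulator making at most $2^{d/100}$ queries up to time $1/\delta+1$, there are a mixing $\mu$-preserving map $f$, an $\varepsilon$-accurate surrogate $g$ and a time $t\le1/\delta$ such that*
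$$\mathrm{Jump}_t>\delta\qquad\text{or}\qquad\mathrm{Err}_t\ge c\min\big\{1,(d\varepsilon^2/\delta)^{1/4}\big\}.$$

**Corollary 3.1.** *For $d$ and $\varepsilon$ as above, consider black-box emulators making at most $2^{d/200}$ queries per step. Over all measure-preserving maps and $\varepsilon$-accurate surrogates,*
$$\inf_{\rm emulator}\ \sup_{\mu,f,g}\ \sup_{t\ge0}\ \mathrm{Err}_t=\Theta\big(\min\{1,(d\varepsilon^2)^{1/5}\}\big).$$

*Proof.* The upper bound follows from (3.2) and $\mathrm{Err}_t\le1$. For the lower bound, take $\delta=\min\{1,(d\varepsilon^2)^{1/5}\}/200\ge2^{-d/250}/200$. For large $d_0$, this value is admissible and $(1/\delta+2)2^{d/200}\le2^{d/100}$. The first alternative of Theorem 3 gives $\mathrm{Err}_t\ge\delta/8$. The second gives the claim because $\delta\le(d\varepsilon^2)^{1/5}$. ∎

**Remark 3.2 (The role of the query limit).** With full knowledge of $g$, one could follow each prediction by an optimal transport from $g_\#\mu$ to $\mu$ and obtain error at most $2\varepsilon$. A transport correction of this kind is described in [16] as an infeasible ideal. Corollary 3.1 shows that no efficient black-box method attains its rate.

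### 3.4 Benefits and Costs of Resets

A reset breaks the trajectory, but Theorem 3 shows that such breaks cannot be avoided in general. Taking $\delta=d\varepsilon^2$, when admissible, shows that any emulator jumping less often than this suffers constant error on some mixing system.

Replica resampling is what makes the resets rare. In the example of Remark 2.1, the surrogate $g(b)=(b_2,\dots,b_n,0)$ has error at most $\varepsilon=2\cdot3^{-n}$, yet it sends every state to $0$ within $n$ steps. Without denoising, it must be reset every $O(\log(1/\varepsilon))$ steps. With an exact denoiser, (3.2) resets it once in about $\varepsilon^{-2/5}$ steps.

## 4 Instantiating the Denoiser with DDPMs

A single diffusion model, trained on snapshots from $\mu$, supplies both $\hat D$ and $\hat\mu$. Let $0<s<\sigma\le1$ and $\alpha\in(0,1]$. Choose precisions $\alpha=\gamma_0<\dots<\gamma_J=s^{-2}$ that include $\sigma^{-2}$ and satisfy $\Delta_j:=\gamma_{j+1}-\gamma_j\le\alpha\gamma_j$. This is possible with $J=O(\alpha^{-1}\log\frac e{\alpha s^2})$.

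**Algorithm.** Train networks $\hat m_j$ to predict $X$ from $Y_j=X+\gamma_j^{-1/2}Z$. Their excess denoising loss is
$$\mathcal L=\sum_{j<J}\Delta_j\,\mathbb E\big\|\hat m_j(Y_j)-\mathbb E[X\mid Y_j]\big\|^2 .$$
The sampler iterates
$$\gamma_{j+1}y_{j+1}=\gamma_jy_j+\Delta_j\hat m_j(y_j)+\sqrt{\Delta_j}\,Z_j$$
and returns $y_J$. Starting at precision $\sigma^{-2}$ defines $\hat D$. Starting from $y_0\sim\mathcal N(0,\gamma_0^{-1}I)$ defines $\hat\mu$.

**Theorem 4.** *This denoiser is $\eta$-accurate with $\eta^2=\mathcal L/2+\alpha k\log\frac e{\alpha s^2}$. Hence, with the parameters of (3.2) and $x_0\sim\hat\mu$,*
$$\sup_{t\ge0}\mathrm{Err}_t\le4(k\varepsilon^2)^{1/5}+2\Big(\frac{\mathcal L}2+\alpha k\log\frac e{\alpha s^2}\Big)^{1/3}+2s\sqrt d .$$

Neither the required training accuracy nor the cost per step depends on the rollout length. The surrogate need not have been trained with input noise. If $g$ is $L$-Lipschitz and has clean test error $\varepsilon_0^2$, one may take $\varepsilon=\varepsilon_0+Ls\sqrt d$. Since $s$ enters $J$ only logarithmically, so does $L$.

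## 5 Analysis Overview

**The ideal chain.** Both upper bounds compare
$$P=Q_sN_\sigma D\qquad\text{with}\qquad\hat P=\hat QN_\sigma\hat D .$$
The replica property makes $\mu_s$ exactly stationary for $P$. In the KL chain rule, every step is therefore evaluated under the training distribution. After $n$ steps, the total variation error is $O(\sqrt n\,(\varepsilon/\sigma+\eta))$. Resets limit the relevant $n$ to about $1/\delta$. Under the hypotheses of Theorem 2, mixing limits it to $O(\log^3(1/\sigma))$.

**The hard system.** The state space consists of exponentially many well-separated cubes of diameter about $\kappa$. Each has dimension $m\asymp d$ and carries a hidden sign. The orthant of the current point determines the next cube.

One cube in $K$ is a *gate*, where a hidden coordinate determines the next sign. The surrogate tilts this coordinate by a relative amount $\kappa$, which costs mean squared error $O(\kappa^4/(mK))$. An emulator with error much smaller than $\kappa$ must respect most coordinates. It then acquires a sign bias of order $\kappa$ within $K$ steps, unless it jumps at rate about $1/K$. Setting $K\asymp1/\kappa$ gives $\kappa^5\asymp d\varepsilon^2$.

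## 6 Discussion

Replica resampling with resets is a worst-case optimal way to turn a black-box one-step model into an emulator that is accurate at all times. Several questions remain. The lower bound requires $d\gtrsim\log(1/\varepsilon)$ and uses discontinuous, piecewise affine maps, so smooth systems may admit a better rate. We have not shown that the dependence on $\eta$ is optimal. Theorem 2 assumes an exact denoiser, and it would be useful to know which guarantees on a learned denoiser suffice to avoid resets.

## Appendix A: The Replica Chain and the Proof of Theorem 1

Let $\Gamma_\sigma$ be the law of $(Y,Y')$, where $Y\sim\mu_s$ and $Y'\sim P(Y)$. The first lemma adapts the marginal preservation and concentration lemmas of [3].

**Lemma A.1.** *We have $\mu_sP=\mu_s$ and $\mathsf W(\Gamma_\sigma,\Gamma)\le\sqrt{2k}\,\sigma+2s\sqrt d$.*

*Proof.* The first claim follows from $\mu_sQ_s=\mu$ and $\mu_\sigma D=\mu_s$.

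For the second, draw $(X,X')\sim\Gamma$ and set $Y=X+sZ$ and $V=X'+\sigma Z'$. Consider the auxiliary experiment
$$\tilde X\sim\mu,\qquad Y'=\tilde X+sZ_1,\qquad\tilde V=Y'+\sqrt{\sigma^2-s^2}\,Z_2 .$$
Using fresh randomness, draw $(\tilde X,Y')$ from its conditional law given $\tilde V=V$. Then $(Y,Y')\sim\Gamma_\sigma$. Since $V\sim\mu_\sigma$, the difference $Y'-\tilde X$ has law $\mathcal N(0,s^2I)$.

Given $V$, the variables $X'$ and $\tilde X$ are independent draws from the same posterior. By (2.1), $\mathbb E\|X'-\tilde X\|^2\le2k\sigma^2$. The triangle inequality gives
$$\mathbb E\|Y-X\|+\mathbb E\|Y'-X'\|\le2s\sqrt d+\sqrt{2k}\,\sigma.\qquad∎$$

**Lemma A.2.** *With $\beta^2=\varepsilon^2/(2\sigma^2)+\eta^2$, we have $\mathbb E_{y\sim\mu_s}\mathrm{KL}(P(y)\|\hat P(y))\le\beta^2$.*

*Proof.* We have $\mathrm{KL}(N_\sigma(x)\|N_\sigma(x'))=\|x-x'\|^2/(2\sigma^2)$. Joint convexity, applied to an optimal coupling, gives
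$$\mathrm{KL}(\nu N_\sigma\|\nu'N_\sigma)\le W_2^2(\nu,\nu')/(2\sigma^2).$$
Apply the chain rule to the noised prediction and the denoised output. The noised prediction contributes at most $\varepsilon^2/(2\sigma^2)$. Under the ideal chain its marginal law is $\mu_\sigma$, so the denoising step contributes at most $\eta^2$. Discarding the noised prediction cannot increase the divergence. ∎

**Proof of Theorem 1.** Let $A_t$ be the time elapsed since the last reset, counting time $0$ as a reset. Set $H=\min\{t+1,1/\delta\}\ge1$. Since $A_t$ is a truncated geometric variable, $\mathbb EA_t\le H-1$.

Condition on $A_t=j$ and on there being no reset at the next step. Then $(x_{t-j},\dots,x_{t+1})$ is a $\hat P$-chain started from $\hat\mu$ or $\mu_s$. Compare it with the stationary $P$-chain. By the chain rule and the two lemmas, the KL divergence of the ideal path law relative to the learned one is at most
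$$\eta^2+(j+1)\beta^2\le(j+2)\beta^2.$$
Pinsker's and Jensen's inequalities now give
$$\mathrm{TV}\big(\mathrm{Law}(x_t,x_{t+1}),\Gamma_\sigma\big)\le\delta+\beta\sqrt{(H+1)/2}\le\delta+\beta\sqrt H .$$
Together with Lemma A.1, this proves (3.1).

Two rollouts with different initial states can be coupled to agree from their first reset onward. This gives the additional term $(1-\delta)^t$. It also shows that, for $\delta>0$, the chain of pairs is uniformly ergodic. Its stationary law inherits the bound as $t\to\infty$. The strong law for uniformly ergodic chains, applied to a countable convergence-determining family of bounded functions, gives almost sure weak convergence of the empirical distribution. This is convergence in $\mathsf W$. ∎

## Appendix B: Mixing of the Replica Chain and the Proof of Theorem 2

Here $s=0$ and $D(v)(dx)\propto e^{-\|v-x\|^2/2\sigma^2}\mu(dx)$. Both $P$ and $\hat P$ therefore remain in $S$.

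Define $A:L^2(\mu_\sigma)\to L^2(\mu)$ by $Ah(x)=\mathbb Eh(x+\sigma Z)$. It is a contraction, and its adjoint is posterior expectation. The replica operator is $R=AA^*$, so $0\preceq R\preceq I$. The operator $U\phi=\phi\circ f$ is an isometry of $L^2(\mu)$. Acting on functions, $P=UR$. Both $U$ and $R$ preserve means.

**Lemma B.1 (Smoothing).** *With $M=24/(\sigma\sqrt{c_0\sigma^\theta})$, we have $\|R\phi\|_{\rm Lip}\le M\|\phi\|_2$.*

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, let $p_\sigma$ be the density of $\mu_\sigma$, and put $m_\sigma=c_0\sigma^\theta$. Fix $w$ within distance $\sigma$ of some $x\in S$. Let $\nu$ be $\mu$ conditioned on $B(x,\sigma)$. By Assumption 3.1(b) and Jensen's inequality,
$$\frac{\varphi(y-w)^2}{p_\sigma(y)}\le\frac1{m_\sigma}\int\frac{\varphi(y-w)^2}{\varphi(y-x')}\,\nu(dx')=\frac1{m_\sigma}\int e^{\|w-x'\|^2/\sigma^2}\varphi(y-2w+x')\,\nu(dx').$$
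Here $\|w-x'\|\le2\sigma$. Hence, for every unit vector $\zeta$,
$$\int\frac{\varphi(y-w)^2}{p_\sigma(y)}\,dy\le\frac{e^4}{m_\sigma},\qquad\int\frac{\langle y-w,\zeta\rangle^2}{\sigma^4}\,\frac{\varphi(y-w)^2}{p_\sigma(y)}\,dy\le\frac{5e^4}{m_\sigma\sigma^2}.$$
Cauchy–Schwarz gives
$$|Ah(w)|\le\frac{e^2\|h\|_2}{\sqrt{m_\sigma}},\qquad\|\nabla Ah(w)\|\le\frac{\sqrt5\,e^2\|h\|_2}{\sigma\sqrt{m_\sigma}}.$$
For two points of $S$ at distance at most $\sigma$, integrate the gradient bound along the segment joining them. For more distant points, use the supremum bound. Since $\sigma\le1$ and $(1+\sqrt5)e^2<24$, we obtain $\|Ah\|_{\rm Lip}\le M\|h\|_2$. Take $h=A^*\phi$. ∎

**Lemma B.2 (Contraction).** *If $n\ge1$ and $C_0\rho^nM^2\le1/2$, then every mean-zero $\phi$ satisfies*
$$\|P^{n+1}\phi\|_2^2\le\Big(1-\frac1{16n}\Big)\|\phi\|_2^2.$$

*Proof.* For mean-zero $\phi$, we have $\langle\psi,RU^nR\phi\rangle=\mathrm{Cov}_\mu(R\psi,(R\phi)\circ f^n)$. By Assumption 3.1(a) and Lemma B.1, $\|RU^nR\phi\|_2\le\frac12\|\phi\|_2$.

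Normalize $\|\phi\|_2=1$ and put $\phi_j=P^j\phi$. Since $(1-r)^2\le1-r^2$ on $[0,1]$,
$$\|(I-R)\phi_j\|_2^2\le\|\phi_j\|_2^2-\|R\phi_j\|_2^2=\|\phi_j\|_2^2-\|\phi_{j+1}\|_2^2 .$$
Also,
$$\phi_n=U^nR\phi-\sum_{j=1}^{n-1}U^{n-j}(I-R)\phi_j.$$
Cauchy–Schwarz and telescoping yield
$$\|\phi_{n+1}\|_2=\|R\phi_n\|_2\le\tfrac12+\sqrt{n\,(1-\|\phi_{n+1}\|_2^2)} .$$
If $\|\phi_{n+1}\|_2^2>1-1/(16n)$, the right side is less than $3/4$, a contradiction. ∎

**Proof of Theorem 2.** Lemma B.2 applies with $n=O(\log(1/\sigma))$. For a Borel set $E$, let $\phi=\mathbf 1_E-\mu(E)$. For every $x\in S$,
$$|P^{j+1}\phi(x)|=|(RP^j\phi)(f(x))|\le M\|P^j\phi\|_2\le M\exp\Big(-\frac{\lfloor j/(n+1)\rfloor}{32n}\Big).$$
So there is $\tau=O(\log^3(1/\sigma))$ with $\sup_{x\in S}\mathrm{TV}(P^\tau(x),\mu)\le\sigma$.

Uniform accuracy gives $\mathrm{KL}(P(x)\|\hat P(x))\le\varepsilon^2/(2\sigma^2)$ for every $x\in S$. For $t\ge\tau$, condition on $x_{t-\tau}$ and compare the next $\tau+1$ steps of the two chains. The chain rule, Pinsker's inequality and Lemma A.1 give
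$$\mathrm{Err}_t\le\frac{\varepsilon\sqrt{\tau+1}}{2\sigma}+\sigma+\sqrt{2k}\,\sigma .$$
Substitute $\sigma=\sqrt\varepsilon$. ∎

## Appendix C: The Lower Bound

We prove Theorem 3. Throughout, $d$ exceeds a sufficiently large universal constant. Set
$$m=\lfloor d/10\rfloor,\qquad K=\Big\lfloor\frac1{200\delta}\Big\rfloor,\qquad p=\frac1K,\qquad\kappa=\min\big\{\tfrac12,(4mK\varepsilon^2)^{1/4}\big\}.$$
Then $p\ge200\delta$ and $\kappa\ge2^{-d/200}$. Since $4mK\ge d/(2000\delta)$, it suffices to find a mixing instance and a time $t\le K$ with $\mathrm{Jump}_t>\delta$ or $\mathrm{Err}_t>10^{-6}\kappa$.

### C.1 Construction

**The measure.** Let $N$ be the largest multiple of $4Km$ not exceeding $2^{d-m}$, so that $N\ge2^{d-m-1}$. By a volume argument, the ball of radius $1/2$ in $\mathbb R^{d-m}$ contains a set $\mathcal V$ of $N$ points at mutual distance at least $1/4$. Call these points *sites*. For $v\in\mathcal V$ and $u\in[-1,1]^m$, write
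$$[v,u]=(v,\ \kappa u/\sqrt m)\in\mathbb B.$$
Let $\mu$ be the law of $[v,u]$ for independent uniform $v$ and $u$. It does not depend on the random choices below.

**The graph.** Give each site a *type*
$$(\ell_v,h_v,j_v,\omega_v)\in\{\pm1\}\times[K]\times[m]\times\{\pm1\},$$
uniformly at random subject to all types occurring equally often. Call $\ell_v$ the *label* of $v$, and call $v$ a *gate* if $h_v=1$. For $a\in\{\pm1\}^m$, let
$$\lambda(v,a)=\begin{cases}\omega_va_{j_v}&\text{if $v$ is a gate,}\\ \ell_v&\text{otherwise.}\end{cases}$$
For each $a$, exactly half of the sites have $\lambda(v,a)=1$. Independently for each $a$, choose a uniformly random permutation $\pi_a$ of $\mathcal V$ subject to $\ell_{\pi_a(v)}=\lambda(v,a)$ for all $v$. The *edge* $e=(v,a)$ leads from $v$ to its *head* $\pi_a(v)$.

**Two families of interval maps.** For $z\in[-1,1]$, define an increasing bijection $G_z$ of $[-1,1]$ by
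$$G_z^{-1}(y)=y+\tfrac z2(|y|-1).$$
It sends the uniform law to the density $\frac12(1+\frac z2\operatorname{sgn}y)$, under which $\mathbb E\operatorname{sgn}y=z/2$. The slopes of $G_z^{-1}$ lie in $[\frac12,\frac32]$, and $|G_z^{-1}-G_{z'}^{-1}|\le|z-z'|/2$. Hence $|G_z-G_{z'}|\le|z-z'|$ pointwise.

For $\omega=\pm1$, define an increasing bijection $\Theta_\omega$ of $[-1,1]$ by
$$\Theta_\omega^{-1}(y)=y+\tfrac{\kappa\omega}2(y^2-1).$$
It sends the uniform law to the density $\frac12(1+\kappa\omega y)$, and it moves each point by at most $\kappa/2$.

**The system and the surrogate.** Give each site $w$ an independent uniform vector $z_w\in[-1,1]^m$. For an edge $e=(v,a)$ with head $w$, set $z_{e,i}=a_iz_{w,i}$. Let $\hat z_e=z_e$, except that when $w$ is a gate we apply $\Theta_{\omega_w}$ to coordinate $j_w$.

Given $[v,u]$, let $a=\operatorname{sgn}u$ (with $\operatorname{sgn}0=1$), $e=(v,a)$ and $w=\pi_a(v)$. Define
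$$f[v,u]=\big[w,\ (G_{z_{e,i}}(2u_i-a_i))_{i\le m}\big],\qquad g[v,u]=\big[w,\ (G_{\hat z_{e,i}}(2u_i-a_i))_{i\le m}\big].$$
Set $f=g=0$ outside $\operatorname{supp}\mu$.

**Lemma C.1.** *For every realization, $f$ preserves $\mu$ and $g$ is $\varepsilon$-accurate. With probability at least $1-1/N$, the map $f$ is mixing.*

*Proof.* Under $\mu$, the edge $e$ is uniform. Given $e$, the new cube coordinate has density
$$\prod_i\tfrac12\big(1+\tfrac12a_iz_{w,i}\operatorname{sgn}y_i\big).$$
Each $w$ has exactly one incoming edge for each $a$, and the average of these densities over $a$ is uniform. So $f$ preserves $\mu$.

The maps $f$ and $g$ differ only when the head is a gate, which has probability $1/K$. They then differ in one coordinate, by at most $(\kappa/\sqrt m)(\kappa/2)$. The mean squared error is at most $\kappa^4/(4mK)\le\varepsilon^2$.

The density above is positive and constant on each orthant. So the edges visited by an orbit form a stationary Markov chain in which all consecutive edges have positive transition probability. Each branch of $f$ expands every cube coordinate by at least $4/3$, so the edge sequence determines the point. Hence $f$ is mixing whenever the graph is strongly connected and aperiodic.

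Otherwise, some nonempty proper set $E\subset\mathcal V$ has $\pi_a^{-1}(E)$ independent of $a$: take a closed class or a cyclic class. This set cannot be a label class, because $\lambda(v,a)\ne\lambda(v,-a)$ at a gate.

Condition on the types, and fix the numbers $n_+,n_-$ of sites of each label in $E$. There are $r=\binom{N/2}{n_+}\binom{N/2}{n_-}\ge N/2$ such sets. For each of them, the $2^m$ preimages are independent and each is uniform over $r$ possibilities. They all agree with probability at most $r^{1-2^m}$. A union bound gives failure probability at most $(N/2+1)^2(N/2)^{2-2^m}\le1/N$. ∎

### C.2 The emulator sees a forest

Let $v_t$ be the site nearest to the first $d-m$ coordinates of $x_t$, with ties broken by a fixed rule.

An *edge query* $(v,a)$ returns $(\pi_a(v),\hat z_{(v,a)})$. Any query to $g$ can be answered with at most one edge query. After the emulator outputs $x_0,\dots,x_{K+1}$, we also query all edges leaving $v_0,\dots,v_{K+1}$. The total number of queries is at most
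$$q=2^{d/100}+(K+2)2^m\le2^{d/8}.$$

Call a site *seen* once it has appeared in a query or an answer. The *forest oracle* answers repeated queries consistently, and answers a new query $(v,a)$ as follows.

1. If $v$ is unseen, it becomes a *root* and receives an independent uniform type.
2. The head $w$ is a uniformly random unseen site. It receives the label $\lambda(v,a)$ and fresh uniform $(h_w,j_w,\omega_w,z_w)$.
3. The vector $\hat z_{(v,a)}$ is computed as in Section C.1.

**Lemma C.2.** *The real and forest oracles can be coupled so that the emulator's coins, the transcript and the types of all seen sites agree, except with probability $\xi:=8q^2/N\le2^{-d/2}$.*

*Proof.* Represent the type assignment by a uniform bijection between the sites and a fixed pool of $N$ tokens, with equally many tokens of each type. Regard each $\pi_a$ as a permutation of tokens, and reveal all these bijections only as needed.

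The token of a new root is uniform among the unseen tokens. The token of a new head is uniform among those with the required label that are not yet known images under $\pi_a$. In either case, we can first draw uniformly from the whole pool or the whole label class, respectively, and accept the draw if it is unseen. If it is seen, we draw again from the appropriate residual law.

An accepted head has a uniformly random unseen site and a fresh vector $z_w$. So, as long as every first draw is accepted, using the types of the first draws reproduces the forest oracle. There are at most $2q$ draws, and each is rejected with probability at most $2q/(N/2)$. ∎

In the forest experiment, let $\mathcal F$ be generated by the coins and the transcript, and put $b(v)=\mathbb E[\ell_v\mid\mathcal F]$. For a non-root $v$, let $\hat z_v$ be the vector returned on its unique incoming edge. For a root, let $\hat z_v=0$.

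**Lemma C.3.** *In the forest experiment, $|b(v)|\le\kappa$ for every seen site. If $w$ is the head of $(v,a)$, then*
$$b(w)=(1-p)\,b(v)+p\kappa\,\langle a,\hat z_v\rangle/m. \tag{C.1}$$

*Proof.* Take as hidden variables the root labels and the triples $(h_v,j_v,\omega_v)$. The likelihood of the transcript is proportional to
$$\prod_{v\text{ seen}}\big(1+\kappa\,\mathbf 1\{h_v=1\}\,\omega_v\hat z_{v,j_v}\big).$$
So these variables remain independent given $\mathcal F$, and the root labels remain uniform. Each factor has prior mean one. Therefore
$$\mathbb P[h_v=1,\ j_v=j,\ \omega_v=\omega\mid\mathcal F]=\frac p{2m}(1+\kappa\omega\hat z_{v,j}),\qquad\mathbb P[h_v\ne1\mid\mathcal F]=1-p.$$
The label $\ell_v$ depends only on a root label and the triples of the strict ancestors of $v$. It is thus conditionally independent of the triple of $v$. Taking the conditional expectation of $\ell_w=\lambda(v,a)$ gives (C.1). Since $b=0$ at roots and $|\langle a,\hat z_v\rangle|\le m$, induction gives $|b|\le\kappa$. ∎

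### C.3 An accurate emulator must follow the surrogate

Put $\Lambda=10^{-6}\kappa$. Suppose, for a contradiction, that $\mathrm{Jump}_t\le\delta$ and $\mathrm{Err}_t\le\Lambda$ for every mixing instance and every $t\le K$. Averaging over the random instance and using Lemma C.1,
$$\mathbb E\,\mathrm{Jump}_t\le2\delta,\qquad\mathbb E\,\mathrm{Err}_t\le2\Lambda. \tag{C.2}$$

For $1\le t\le K$, define a statistic $\Phi_t\in[-1,1]$ as follows. If exactly one edge $e$ leads from $v_{t-1}$ to $v_t$, and exactly one edge $(v_t,a)$ leads from $v_t$ to $v_{t+1}$, set
$$\Phi_t=\langle a,\hat z_e\rangle/m.$$
Otherwise set $\Phi_t=0$. Because of the added queries, $\Phi_t$ is determined by the coins and the transcript.

**Lemma C.4.** *Under (C.2), $\mathbb E_{\rm forest}\Phi_t\ge1/10$.*

*Proof.* We first work with the real oracle. For each instance, couple $(x_{t-1},x_t)$ optimally with $(X,f(X))$, and $(x_t,x_{t+1})$ optimally with $(\tilde X,f(\tilde X))$, where $X,\tilde X\sim\mu$. Glue both couplings to the emulator's run. Let $\mathsf C$ be the sum of the two costs. Then $\mathbb E\,\mathsf C\le4\Lambda$, so $\mathbb P[\mathsf C\ge1/8]\le32\Lambda$.

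Let $e$ be the edge taken by $X$. Let $u$ and $\tilde u$ be the cube coordinates of $f(X)$ and $\tilde X$. Given the instance and $e$, the mean of $\operatorname{sgn}u$ is $z_e/2$. The head of $e$ is uniform, so $\mathbb E\|z_e\|^2=m/3$. Therefore
$$\frac{\mathbb E\langle\operatorname{sgn}u,\hat z_e\rangle}m=\frac{\mathbb E\langle z_e,\hat z_e\rangle}{2m}\ge\frac16-\frac\kappa{4m}\ge\frac18 .$$

On the event $\mathsf C<1/8$, the sites of $X,f(X),\tilde X,f(\tilde X)$ are $v_{t-1},v_t,v_t,v_{t+1}$. On this event we also have
$$\frac1m\sum_i|u_i-\tilde u_i|\le\frac{\|u-\tilde u\|}{\sqrt m}\le\frac{\mathsf C}\kappa.$$
Moreover, $\Phi_t=\langle\operatorname{sgn}\tilde u,\hat z_e\rangle/m$ unless $v_{t-1}$ or $v_t$ has two outgoing edges with the same head. By Lemma C.2, that exception has probability at most $\xi$.

For any $r>0$, the signs of $u_i$ and $\tilde u_i$ can differ only if $|\tilde u_i|\le r$ or $|u_i-\tilde u_i|>r$. Each $\tilde u_i$ is uniform on $[-1,1]$. The expected fraction of differing signs, counted on the event $\mathsf C<1/8$, is thus at most $r+4\Lambda/(\kappa r)$. For $r=0.002$, this equals $0.004$.

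Combining these estimates and passing to the forest oracle by Lemma C.2,
$$\mathbb E_{\rm forest}\Phi_t\ge\tfrac18-0.008-2(32\Lambda+\xi)-2\xi\ge\tfrac1{10}.\qquad∎$$

### C.4 Concluding the proof

Let $M_t=\mathbb E_{\rm forest}\ell_{v_t}=\mathbb E_{\rm forest}b(v_t)$.

Labels have mean zero under $\mu$, and a coupling cost below $1/8$ forces the sites to agree. So (C.2) and Lemma C.2 give
$$|M_t|\le32\Lambda+2\xi<\kappa/60\qquad\text{for all }t\le K+1. \tag{C.3}$$

With the real oracle, a step that is not a jump follows an edge of the graph. In the forest experiment, both $v_{t-1}\to v_t$ and $v_t\to v_{t+1}$ therefore follow edges, except with probability at most $4\delta+\xi\le5\delta$.

When they do, (C.1) gives $b(v_{t+1})-(1-p)b(v_t)=p\kappa\Phi_t$. When they do not, $\Phi_t=0$ and the left side is at least $-2\kappa$. Lemma C.4 and $p\ge200\delta$ yield
$$M_{t+1}-(1-p)M_t\ge\frac{p\kappa}{10}-10\kappa\delta\ge\frac{p\kappa}{20}.$$
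Summing over $t=1,\dots,K$ and using $pK=1$,
$$\frac\kappa{20}\le M_{K+1}-M_1+p\sum_{t=1}^KM_t\le3\max_{t\le K+1}|M_t| .$$
This contradicts (C.3) and proves Theorem 3. ∎

## Appendix D: Sampling and the Proof of Theorem 4

This is a standard information-theoretic analysis of diffusion sampling (compare [2, 17]), included for completeness. Let $E(\gamma)$ be the minimum mean squared error for estimating $X$ from $X+\gamma^{-1/2}Z$. It is nonincreasing, and $E(\gamma)\le k/\gamma$ by (2.1). We use the I-MMSE identity [8], valid whenever $X$ has finite second moment:
$$\frac{d}{d\gamma}I(X;X+\gamma^{-1/2}Z)=\frac12E(\gamma).$$

Realize the noised variables jointly as $\gamma_jY_j=\gamma_jX+B_{\gamma_j}$, where $B$ is an independent Brownian motion. Then $(Y_j)$ is a Markov chain, and $Y_{j+1}$ is sufficient for $X$ given $(Y_0,\dots,Y_{j+1})$. The transition of this chain from precision $\sigma^{-2}$ to precision $s^{-2}$ is $D$.

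Given $(X,Y_j)$, the law of $Y_{j+1}$ is the sampler's Gaussian step with $X$ in place of $\hat m_j(Y_j)$. The expected KL divergence between the true step given $Y_j$ and the sampler's step is therefore
$$\frac{\Delta_j}2\,\mathbb E\|X-\hat m_j(Y_j)\|^2-I(X;Y_{j+1}\mid Y_j).$$
Write $E_j=E(\gamma_j)$. By sufficiency and the I-MMSE identity, the mutual information is at least $\Delta_jE_{j+1}/2$. The sum of the step divergences is thus at most
$$\frac{\mathcal L}2+\frac12\sum_{j<J}\Delta_j(E_j-E_{j+1}).$$
Using $\Delta_j\le\alpha\gamma_j$ and summing by parts,
$$\sum_{j<J}\Delta_j(E_j-E_{j+1})\le\alpha\Big(\gamma_0E_0+\sum_{j=1}^{J-1}(\gamma_j-\gamma_{j-1})E_j\Big)\le\alpha k\Big(1+\log\frac{\gamma_J}{\gamma_0}\Big).$$
For $\hat\mu$, the initial distribution contributes a further $\gamma_0\mathbb E\|X\|^2/2\le\alpha/2$ at most, by convexity. The kernel $\hat D$ uses only some of the steps, and each step divergence is nonnegative.

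Since $k\ge1$, the chain rule and data processing bound both quantities in Definition 2.3 by $\mathcal L/2+\alpha k\log\frac e{\alpha s^2}$. The rollout bound follows from (3.2). ∎
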